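# What Message Passing Misses: One Self-Consistent Charge per Atom Is Universal for the Schrödinger Energy Surface

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that a finite-range interatomic potential with one self-consistent charge per atom is a universal approximator for the exact many-electron ground-state energy. For any prescribed accuracy, a single site energy with a polynomially bounded cutoff serves all large configurations of bounded density, connected or not, neutral or charged. The charges minimize a strongly convex functional and reproduce the long-range electric field of the true ground state. We assume no spectral gap, no mean-field approximation and no locality. Conversely, we show that on charged systems the error per atom is bounded away from zero for message passing of any depth, and also for quadratic charge equilibration followed by any local readout.

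## 1. Introduction

Machine-learned interatomic potentials (MLIPs) replace the electronic Schrödinger equation by a sum of atomic energies, each computed from a bounded neighborhood [2]. A single model is now expected to describe solids, liquids, gases and ions. Which architectures can approximate the potential energy surface (PES) that quantum mechanics actually produces, with an error per atom that is small for all of them? Any architecture that cannot has an error floor that no amount of data will remove.

Ming and Wang [15] proved that multi-layer 3-body message passing approximates every continuous invariant site energy of finite range. Their theorem holds on compact sets of generic environments that satisfy an overlap and a connectivity condition. It takes as an axiom that the PES is a sum of such site energies. The physical basis for this axiom is Kohn's nearsightedness principle [13], which has rigorous versions for tight-binding and Thomas–Fermi–von Weizsäcker models [4, 17]. The axiom is not expected to hold for all configurations. An electron passes from a donor to an acceptor at any distance if this lowers the energy [18], and no message connects two distant fragments.

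Several architectures have been designed to capture long-range effects. Some add the Coulomb energy of locally predicted charges [5]. Others obtain the charges by minimizing a quadratic function, following the charge equilibration method [19], and either use the minimum as the energy [8] or pass the charges to a local network [12]. Baldwin et al. [1] study more general self-consistent models, which they motivate by coarse-graining density functional theory.

On the mathematical side, the thermodynamic limit of the many-electron energy is known for periodic and for stationary random nuclei [3, 7, 11]. The proofs in [3, 11] use an electrostatic inequality of Graf and Schenker [9]. The work closest to ours is that of Lewin, Lieb and Seiringer [14]. They show that at a *prescribed electron density*, the exact energy minus the Hartree term is almost additive over large cells.

These results do not yield an interatomic potential. The density is an infinite-dimensional variable, it may occupy regions without atoms, and subtracting the Hartree term need not preserve convexity. We know of no error bound for a self-consistent MLIP against the many-electron Hamiltonian. We prove the following.

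**Main result (see Theorem 6.1).** *For every $\delta>0$ there is a site energy with cutoff $O(\delta^{-58})$, depending on the positions, types and charges of nearby atoms, with the following property. The sum of the site energies and the Coulomb energy of the charges is strongly convex in the charges. Its minimum is within $\delta N$ of the exact ground-state energy of every sufficiently large neutral system of $N$ atoms with bounded density. The same site energy treats charged systems, with an additional error of $\delta$ times the charging energy.*

At any fixed accuracy per atom, the only nonlocal ingredients that a model needs are therefore the Coulomb interaction of atomic monopoles and one constraint on their sum. Theorem 3.2 shows that neither local models nor quadratic charge equilibration can achieve this.

The proof has three parts. A minimum principle removes the electrons from empty space. A convex-hull argument replaces the remaining density by charges on the nuclei, while leaving almost no macroscopic polarization. A gluing construction then assembles independent cell states into one fermionic state.

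We define the target and the models in §2 and prove the lower bound in §3. In §4 we reduce electronic states to atomic charges, and in §5 we construct the functional. The main theorem and its corollary for message passing are in §6, and §7 discusses limitations.

## 2. The Schrödinger Energy Surface and Its Models

### 2.1. The target energy

We use atomic units. A *configuration* $X$ consists of $N$ nuclei at distinct points $r_j$, with charges $z_j\in\{1,\dots,z_{\max}\}$ and with at most $M$ nuclei in any unit ball. Put $Z=\sum_jz_j$. Positive constants $c,C$ depend only on $z_{\max}$ and $M$.

The Hamiltonian

$$H=\sum_i\Big(-\tfrac12\Delta_i-\sum_j\frac{z_j}{|x_i-r_j|}\Big)+\sum_{i<l}\frac1{|x_i-x_l|}+\sum_{j<k}\frac{z_jz_k}{|r_j-r_k|}$$

acts on antisymmetric wave functions with spin. Let $E_n$ be the bottom of its spectrum for $n$ electrons. An electron can be sent to infinity, so $E_{n+1}\le E_n$.

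A *state* $\Gamma$ is a mixed state on Fock space that commutes with the electron number $\mathcal N$ and has finite kinetic energy, finite repulsion and finite $\langle\mathcal N^2\rangle$. We write $\gamma$, $\rho$ and $\rho^{(2)}$ for its one-body density matrix, density and pair density.

**Definition 2.1 (Target energies).** The *ground-state energy* at total charge $Q$ is $E(X,Q)=E_{Z-Q}$. The *ensemble energy* [18] is its lower convex envelope in $Q$,

$$\bar E(X,Q)=\inf\{\langle H\rangle_\Gamma:\langle\mathcal N\rangle_\Gamma\le Z-Q\}.$$

The two agree when $E_n$ is convex in $n$. This is usually assumed in chemistry, although it can fail for noninteger nuclear charges [6]. We do not assume it.

Throughout, $Q$ is an integer with $|Q|\le 3Z/4$. Errors are measured against

$$N_Q=N+\big(E(X,Q)-E(X,0)\big)_+,$$

which equals $N$ for neutral and negatively charged systems.

### 2.2. Charge-equilibrated potentials

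Fix a radial probability density $\eta$ with $\sqrt\eta\in C_c^\infty(B(0,1))$ and $\eta>0$ for $|x|\le\frac12$. Put $\eta_b=b^{-3}\eta(\cdot/b)$ and

$$D(f,g)=\frac12\iint\frac{f(x)g(y)}{|x-y|},\qquad D(f)=D(f,f),\qquad D_b(f)=D(\eta_b*f)\le D(f).$$

The form $D_b$ is obtained by replacing $1/|x|$ with a positive definite kernel $c_b$. By Newton's theorem $0\le c_b(x)\le 1/|x|$, with equality on the right for $|x|\ge2b$. For atomic charges $q_j\le z_j$, put

$$\sigma_q=\sum_jq_j\,\eta(\cdot-r_j),\qquad m=\sum_jz_j\,\eta(\cdot-r_j),\qquad \rho_q=m-\sigma_q\ge0 .$$

**Definition 2.2 (Charge-equilibrated potential).** A *site energy* $\varepsilon(\mathcal D_j,q)$ with cutoff $R_c$ is a function of the types, relative positions and charges of atom $j$ and the atoms within $R_c$ of it. It is invariant under $O(3)$ and under relabeling of the neighbors. It is continuous, also when a neighbor crosses the cutoff. Charges are *feasible* if $q_j\le z_j$ for all $j$ and $\sum_jq_j\ge Q$. The associated potential is

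$$E_\varepsilon(X,Q)=\min_{q\ \mathrm{feasible}}\mathcal E(X,q),\qquad \mathcal E(X,q)=\sum_j\varepsilon(\mathcal D_j,q)+D(\sigma_q).$$

The constraint on the total charge is an inequality because unbound electrons may leave the system.

### 2.3. Standard estimates

Let $v=\sum_jz_j|\cdot-r_j|^{-1}-m*|\cdot|^{-1}$. This is a sum of nonnegative terms supported in the balls $B(r_j,1)$. Let $P$ be the nuclear repulsion minus $D(m)$. It is a sum of one-atom terms and of pair terms of range $2$. Write $T$ for the kinetic energy of a state and $I$ for its electron repulsion minus $D(\rho)$. Then

$$\langle H\rangle_\Gamma=P+F(\Gamma)+D(m-\rho),\qquad F=T+I-\int v\rho. \tag{2.1}$$

We use the following facts from [14, §3].

- Every state satisfies the Lieb–Thirring, Hoffmann-Ostenhof and Lieb–Oxford inequalities $T\ge c\int\rho^{5/3}$, $T\ge\frac12\int|\nabla\sqrt\rho|^2$ and $I\ge-C\int\rho^{4/3}$.
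- Quasi-free states have $I\le0$. If $\rho\ge0$ and $\sqrt\rho\in H^1$, there is a quasi-free state $\Gamma[\rho]$ with density $\rho$ and
$$T\le C\int\big(\rho^{5/3}+|\nabla\sqrt\rho|^2\big). \tag{2.2}$$
- If $\int\rho$ is an integer, there is also a state of fixed electron number with density $\rho$, with $I\le0$, and satisfying (2.2).

The first item and Hardy's inequality on the balls $B(r_j,1)$ give

$$2I_-+\int v\rho\le \tfrac12T+C\langle\mathcal N\rangle,\qquad\text{hence}\qquad T+|I|+\int v\rho\le C\big(F+C\langle\mathcal N\rangle\big). \tag{2.3}$$

The choice $\rho=m$ gives $E(X,0)\le P+CN$, so

$$\bar E(X,Q)\le E(X,Q)\le P+CN_Q. \tag{2.4}$$

Finally, let $Y_b(f)=\iint f(x)f(y)\,e^{-|x-y|/b}/|x-y|$. The Fourier transform gives

$$D(f)=2\pi\sup_\psi\frac{(\int f\psi)^2}{\|\nabla\psi\|_2^2},\qquad \|\eta*f\|_2^2\le CD(f),\qquad 0\le Y_b(f)\le C\min\{D(f),\,b^2\|f\|_2^2\}. \tag{2.5}$$

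## 3. Failure of Local and Quadratic Models

We first show that two widely used model classes are too small. The mechanism is the piecewise linear dependence of the energy on the charge, identified in [18].

**Definition 3.1.** A model is *local* if its energy is a sum of finite-range atomic energies, which may also depend continuously on $Q/N$.

A model is *quadratic* if it first minimizes $\sum_j(\chi_jq_j+\frac12J_jq_j^2)$ plus the Coulomb interaction between distinct atoms, subject to $\sum_jq_j=Q$. Here $\chi_j$ and $J_j>0$ are finite-range functions of the geometry. The model then returns a sum of continuous finite-range functions of the geometry and these charges.

In both cases one may add any term that tends to zero when all interatomic distances tend to infinity.

Local models include message passing of any depth and cutoff, with or without the Coulomb energy of locally predicted charges. Quadratic models include those of [8, 12].

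**Theorem 3.2 (Error floor).** *There is an absolute constant $c>0$ such that every local or quadratic model has error at least $cN$ on arbitrarily large hydrogen–helium systems with $|Q|\le3Z/4$ and $N_Q\le CN$.*

*Proof.* *Step 1: the exact energy of a dilute gas.* Take $xN$ hydrogen atoms, $(1-x)N$ helium atoms and total charge $yN$, with $(x,y)$ in

$$\Omega=\{0<x<1,\ |y|<\tfrac34(2-x)\}.$$

As the distances tend to infinity, the energy tends to the least sum of atomic energies over all allocations of the electrons (see [16]). In particular $N_Q\le CN$. As $N\to\infty$, the energy per atom then tends to the continuous convex function

$$e=\sup_{\mu\ge0}\ell_\mu,\qquad \ell_\mu(x,y)=\mu y+xg_{\rm H}(\mu)+(1-x)g_{\rm He}(\mu),$$

where $g(\mu)=\inf_n\{E_n-\mu(z-n)\}$ for a single atom of nuclear charge $z$.

Suppose that the minimizing charges $z-n$ of hydrogen and helium are constants $\alpha,\beta$ on an open interval of $\mu$. All the corresponding $\ell_\mu$ touch $e$ along the line $y=x\alpha+(1-x)\beta$, which we call a *crease*. Their slopes differ in every other direction. Hence $e$ is not affine along any line that crosses a crease in $\Omega$.

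*Step 2: three creases.* For one atom, $E_n\ge-nz^2/2$, with equality at $n=1$. For $n\ge2$ the difference is at least $cn$, by the repulsion if $n=2$ and by the Pauli principle if $n\ge3$. So the atom is bare for $\mu>z^2/2$ and has one electron for $\mu$ slightly below $z^2/2$. For helium, the hydrogenic trial function gives $E_2\le-11/4$, so there are at least two electrons for $\mu<3/4$.

For $\mu$ bounded away from zero, only finitely many $n$ compete. We may therefore choose intervals of constancy just below $\frac12$, inside $(\frac12,\frac34)$, and just below $2$. They give creases with

$$(\alpha,\beta)=(0,\beta_1),\quad(1,\beta_2),\quad(1,1),\qquad \beta_2\le0.$$

Each of them meets $\Omega$. The three pairs are not collinear, so the creases have no common point in the projective plane.

*Step 3: the model.* In the same limit, a quadratic model gives the two species charges $\alpha(\lambda)$ and $\beta(\lambda)$ that are increasing affine functions of a Lagrange multiplier $\lambda$. Its energy per atom is

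$$xf_{\rm H}(\lambda)+(1-x)f_{\rm He}(\lambda),\qquad\text{where } y=x\alpha(\lambda)+(1-x)\beta(\lambda),$$

with continuous $f_{\rm H},f_{\rm He}$. A local model has the same form with $\alpha=\beta=\lambda$. The level lines of $\lambda$ pass through one point of the projective plane, and the model is affine on each of them.

Suppose that such functions converge uniformly to $e$ on $\Omega$. Along a subsequence, their distinguished points converge to a point $O$. Then $e$ is affine in $\Omega$ on every line through $O$. By Step 1 all three creases pass through $O$, which contradicts Step 2. ∎

**Remark 3.3 (Neutral systems).** Suppose that the electron affinity of a cluster $B$ exceeds the ionization energy of a cluster $A$ by $\epsilon>0$. A local model is additive when $A$ and $B$ are far apart. Its error per atom on one of the neutral systems $A$, $B$, $A\cup B$ is therefore, in the limit, at least $\epsilon/(2N_A+2N_B)$. Empirically, cesium and the superhalogens [10] form such pairs. We have not derived the existence of a pair from $H$.

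## 4. From Electronic States to Atomic Charges

### 4.1. Gluing and cutting

A *weight* is a function $0\le u\le1$ with $\sqrt u$ Lipschitz. The localized state $\Gamma^u$ has density matrix $\sqrt u\,\gamma\sqrt u$ and pair density $u(x)u(y)\rho^{(2)}(x,y)$ [11, Appendix A]. Localization preserves quasi-free states. The next lemma runs it in reverse, in the manner of a fermionic beam splitter. The supports may overlap.

**Lemma 4.1 (Gluing).** *Let $\Gamma_1,\dots,\Gamma_k$ be states and $u_1,\dots,u_k$ weights with $\sum u_\alpha\le1$. There is a state $\Gamma$ with density $\sum u_\alpha\rho_\alpha$ such that, for every weight $w$,*

$$F(\Gamma^w)\le\sum_\alpha F(\Gamma_\alpha^{wu_\alpha}),\qquad \operatorname{Var}_\Gamma\mathcal N\le\langle\mathcal N\rangle_\Gamma+\sum_\alpha\iint u_\alpha(x)u_\alpha(y)\rho_\alpha^{(2)} .$$

*Proof.* Add the vacuum as a further state, so that $\sum u_\alpha=1$. Then $f\mapsto(\sqrt{u_\alpha}f)_\alpha$ is an isometry of the one-electron space into a direct sum of copies of it. Take the product of the $\Gamma_\alpha$ on the Fock space of this sum, and trace out the orthogonal complement of the range.

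The annihilation operators of the resulting state are $\sum_\alpha\sqrt{u_\alpha(x)}\,a_\alpha(x)$. Put $\tilde\gamma_\alpha=\sqrt{u_\alpha}\gamma_\alpha\sqrt{u_\alpha}$. Each $\Gamma_\alpha$ conserves particle number, so $\gamma=\sum\tilde\gamma_\alpha$ and, with spins summed,

$$\rho^{(2)}-\rho\otimes\rho=\sum_\alpha(u_\alpha\otimes u_\alpha)\big(\rho^{(2)}_\alpha-\rho_\alpha\otimes\rho_\alpha\big)-\sum_{\alpha\ne\beta}\tilde\gamma_\alpha(x,y)\tilde\gamma_\beta(y,x).$$

The last sum has nonnegative integral against any positive definite function of $x-y$, because $\operatorname{tr}(e^{ipx}\tilde\gamma_\alpha e^{-ipx}\tilde\gamma_\beta)\ge0$. This remains true after multiplication by $w(x)w(y)$. The functions $1/|x-y|$ and $1$ give the two claims. ∎

To cut a state, divide each cube of $s\mathbb Z^3$ into six congruent simplices by ordering the coordinates. Move this tiling by a uniformly random orthogonal map and translation, and write $\mathbb E$ for the average. For every $x$ and $0<\ell\le s$,

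$$\mathbb E\,\#\{\text{tiles } S:\operatorname{dist}(x,\partial S)\le\ell\}\le C\ell/s. \tag{4.1}$$

The *depth* of $x\in S$ is its distance to $\partial S$. For $0\le t\le s/10$, the points of depth greater than $t$ form a simplex $S_t$ similar to $S$ and of comparable size. Put

$$\theta_S=1_{S_t}*\eta,\qquad w_S=1_S*\eta,\qquad\text{so that}\quad\sum_Sw_S=1.$$

By Cauchy–Schwarz, $\sqrt{w_S}$, $\sqrt{\theta_S}$ and $\sqrt{1-\theta_S}$ have Lipschitz constant at most $\|\nabla\sqrt\eta\|_2$. We need the following form of the Graf–Schenker argument [9, 14].

**Lemma 4.2 (Cutting).** *Let $1\le b\le s$. There is a continuous kernel $W$ with $\hat W(p)\ge c|p|^{-2}(1+s^2|p|^2)^{-1}$ such that every state satisfies*

$$\mathbb E\sum_SI(\Gamma^{\theta_S})\le I(\Gamma)-\mathcal V(\Gamma)+C\,\frac{1+t}s\big(\langle\mathcal N\rangle+|I(\Gamma)|+Y_1(\rho)\big). \tag{4.2}$$

*Here $\mathcal V(\Gamma)=\frac12\big\langle\iint W(x-y)\,\pi(dx)\pi(dy)\big\rangle\ge0$, with $\pi=\sum_i\delta_{x_i}-\rho$. Moreover, for compactly supported $f\in L^2$,*

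$$\mathcal W(f):=D_b(f)-\mathbb E\sum_SD_b(w_Sf)\ge-Cb^3s^{-1}\|f\|_2^2. \tag{4.3}$$

*Proof.* Let $h(x)$ be the rotational average of $|S_t\cap(S_t+x)|/|S_t|$. In barycentric coordinates one sees that the intersection is empty or a smaller similar simplex. So $h$ is an average of functions $(1-k|x|)_+^3$ with $c/s\le k\le C/s$.

Put $W=(1-h)/|x|$. Then $W(0)\le C/s$, and $\hat W(p)$ is the corresponding average of

$$\frac{4\pi}{|p|^2}\cdot\frac{6(u-\sin u)}{u^3},\qquad u=|p|/k.$$

This gives the lower bound on $\hat W$.

With $\vartheta=|S_t|/|S|$ we have $\mathbb E\sum_S\theta_S(x)\theta_S(0)=\vartheta\,h*\eta*\eta(x)$. Therefore

$$1-\mathbb E\sum_S\theta_S(x)\theta_S(0)=|x|W(x)+g(x),\qquad g=h-\vartheta\,h*\eta*\eta. \tag{4.4}$$

Since $\hat g=\hat h(1-\vartheta\hat\eta^2)\ge0$, the function $g$ is positive definite, and $|g|\le g(0)\le C(1+t)/s$.

Write $I[k]=\frac12\iint k(x-y)(\rho^{(2)}-\rho\otimes\rho)$. For continuous positive definite $k$, the quantity $I[k]+\frac12k(0)\langle\mathcal N\rangle$ is the mean $k$-energy of $\pi$, so it is nonnegative. For $k=W$ it equals $\mathcal V$.

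Split $1/|x|=k_1+k_2$ with $k_2=e^{-|x|}/|x|$. The kernel $k_1$ is positive definite and $k_1(0)=1$. By (4.4),

$$I(\Gamma)-\mathbb E\sum_SI(\Gamma^{\theta_S})=I[W]+I[gk_1]+I[gk_2].$$

We have $I[gk_1]\ge-\frac12g(0)\langle\mathcal N\rangle$ and $|I[gk_2]|\le g(0)(I[k_2]+Y_1(\rho))$. Also $I[k_2]=I-I[k_1]\le I+\frac12\langle\mathcal N\rangle$. This proves (4.2).

By (4.4) with $t=0$, the kernel of $2\mathcal W$ is $W+c_bg-(1-|x|c_b)W$. The first two terms are positive definite. The third is bounded by $C/s$ and supported in $B(0,2b)$. This proves (4.3). ∎

### 4.2. Confinement

Atomic charges cannot describe electrons that lie far from every nucleus. We show that such electrons are not needed.

**Lemma 4.3 (Confinement).** *For $d\ge10$ there is a state $\Gamma$ whose density is supported within distance $d$ of the nuclei, with*

$$\langle\mathcal N\rangle_\Gamma\le Z-Q,\qquad\langle H\rangle_\Gamma\le\bar E(X,Q)+Cd^{-4/5}N_Q.$$

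*Proof.* The energy $\bar E$ is approached by finite mixtures of wave functions. Consider one $n$-electron wave function $\Psi$, and put $B=\langle H\rangle_\Psi-P+C(n+N)$ with $C$ so large that $B\ge n+N$. By linearity and (2.4), it suffices to find a confined state with $\langle\mathcal N\rangle\le n$ and energy at most $\langle H\rangle_\Psi+Cd^{-4/5}B$.

*Step 1: the outer electrons become point charges.* Let $r=d/3$, and let $d_X$ denote the distance to the nuclei. Choose $\chi_0^2+\chi_1^2=1$ with $\chi_0=1$ on $\{d_X\le r\}$, $\chi_0=0$ on $\{d_X\ge2r\}$, and gradients at most $C/d$. Apply the IMS localization formula to each electron, at total cost $Cn/d^2$. Drop the kinetic energy of the electrons localized by $\chi_1$, and condition on their positions and spins. What remains is an average of expressions

$$\langle H\rangle_\Phi-\sum_i\varphi(y_i)+\sum_{i<l}\frac1{|y_i-y_l|},\qquad \varphi=(m-\rho_\Phi)*|\cdot|^{-1}. \tag{4.5}$$

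Here $\Phi$ is a wave function of the other electrons, supported in $\{d_X\le2r\}$, and $d_X(y_i)\ge r$. Choose one expression that does not exceed the average.

*Step 2: the point charges move inward or leave.* As a function of $y_i$, (4.5) is superharmonic on $\{d_X>2r\}$ and lower semicontinuous up to the boundary. At infinity it tends to its value with $y_i$ deleted. By the minimum principle, each $y_i$ in this region can in turn be moved to the boundary or deleted without increasing (4.5). So we may assume $r\le d_X(y_i)\le2r$.

Put $\nu=\sum_i\eta_{r/2}(\cdot-y_i)$. Its support lies in $\{d_X\le d\}$ and avoids that of $m$. By Newton's theorem, smearing preserves the attraction and does not increase the repulsions. It adds self-energies of total size at most $Cn/d$. Hence

$$P+F(\Phi)+D(m-\rho_\Phi-\nu)\le\langle H\rangle_\Psi+Cn/d. \tag{4.6}$$

By (2.3), the Coulomb term in (4.6) and the quantities $T$, $|I|$, $\int v\rho$ of $\Phi$ are at most $CB$.

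*Step 3: the density $\nu$ is small.* Let $\Sigma$ be the sum of the squared numbers of points $y_i$ in the cubes of a grid of side $r/10$. Then $\|\nu\|_2^2\ge cd^{-3}\Sigma$ and $\|\nabla\nu\|_2^2\le Cd^{-5}\Sigma$. By (2.5),

$$\|\nu\|_2^2\le\int(\rho_\Phi+\nu-m)\,\nu\le CB^{1/2}\|\nabla\nu\|_2\le CB^{1/2}d^{-1}\|\nu\|_2.$$

Hölder's inequality now gives $\int\nu^{5/3}\le CBd^{-4/3}$. Also $\int|\nabla\sqrt\nu|^2\le Cn/d^2$, since $|\nabla\sqrt f|^2$ is subadditive in $f$.

*Step 4: restoring the Pauli principle.* Glue $\Phi$ with the constant weight $1-\tau$ to $\Gamma[\rho_\Phi+\nu/\tau]$ with the constant weight $\tau$. The result has density $\rho_\Phi+\nu$. By Lemma 4.1 and (2.2),

$$F\le F(\Phi)+CB\big(\tau+\tau^{-2/3}d^{-4/3}+d^{-2}\big).$$

Take $\tau=d^{-4/5}$ and use (4.6). ∎

### 4.3. Atomic charges

Assigning each electron to its nearest nucleus is not accurate enough. It can create a macroscopic polarization, whose field energy is of order $N$. We instead match the barycenter of each block of electrons as closely as the nuclei allow.

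Let $d\le a\le b$. Choose a partition $\sum_{\alpha\in a\mathbb Z^3}\xi_\alpha^2=1$ with $\xi_\alpha$ supported in $B(\alpha,a)$ and $|\nabla\xi_\alpha|\le C$.

**Lemma 4.4 (Monopoles suffice).** *Let $\rho$ be the density from Lemma 4.3. There are feasible charges $q$ with $\sum_jq_j^2\le Ca^3N_Q$, and a decomposition $\rho_q=\sum_\alpha\rho'_\alpha$, with the following properties.*

1. *Each $\rho'_\alpha$ is a nonnegative combination of the functions $\eta(\cdot-r_j)$ and is supported in $B(\alpha,3a)$.*
2. *Each $\zeta_\alpha=\rho'_\alpha-\xi_\alpha^2\rho$ has integral zero.*
3. *For any disjoint index sets $\mathcal A_1,\mathcal A_2,\dots$,*

$$\sum_iD_b\Big(\sum_{\alpha\in\mathcal A_i}\zeta_\alpha\Big)\le C\Big(\frac{d^3}a+\frac{a^4}{b^2}\Big)N_Q. \tag{4.7}$$

*Proof.* Put $n_\alpha=\int\xi_\alpha^2\rho$ and $\beta_\alpha=\|\eta*\rho\|_{L^2(B(\alpha,2a))}$. By (2.3)–(2.5), $\sum\beta_\alpha^2\le CN_Q$. By Cauchy–Schwarz, $n_\alpha\le Ca^{3/2}\beta_\alpha$.

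If $n_\alpha=0$, set $\rho'_\alpha=0$. Otherwise let $\bar x$ be the barycenter of $\xi_\alpha^2\rho$. Let $y=\sum_j\lambda_{\alpha j}r_j$ be the point nearest to $\bar x$ in the convex hull of the nuclei within $2a$ of $\alpha$. Define

$$\rho_\alpha'=n_\alpha\sum_j\lambda_{\alpha j}\,\eta(\cdot-r_j),\qquad q_j=z_j-\sum_\alpha n_\alpha\lambda_{\alpha j}.$$

These charges are feasible, and the first two properties hold. Each nucleus is used by boundedly many $\alpha$, so $\sum q_j^2\le CN+C\sum n_\alpha^2\le Ca^3N_Q$.

The dipole moment of $\zeta_\alpha$ has length $n_\alpha|\bar x-y|$. If it is nonzero, let $e$ be the unit vector from $y$ to $\bar x$. Then $e\cdot(x-y)\le0$ on the hull, so $e\cdot(x-y)\le d$ on the support of $\xi_\alpha^2\rho$. Only a slab of thickness $d$ contributes positively to the moment, and

$$n_\alpha|\bar x-y|=\int e\cdot(x-y)\,\xi_\alpha^2\rho\le d\int_{0<e\cdot(x-y)\le d}\xi_\alpha^2\rho\le Cd\,(da^2)^{1/2}\beta_\alpha.$$

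For a test function $\psi$, put $u=\eta_b*\psi$ and $g_\alpha^2=b^{-3}\int_{B(\alpha,4b)}|\nabla\psi|^2$. On $B(\alpha,3a)$ we have $|\nabla u|+b|\nabla^2u|\le Cg_\alpha$. Also $\sum g_\alpha^2\le Ca^{-3}\|\nabla\psi\|_2^2$. Taylor expansion at $\alpha$ gives

$$\Big|\int\zeta_\alpha u\Big|\le C\big(d^{3/2}a+a^{7/2}b^{-1}\big)\beta_\alpha g_\alpha.$$

Sum over $\mathcal A_i$, and apply Cauchy–Schwarz and (2.5). The $i$-th term of (4.7) is then at most $C(d^3/a+a^4/b^2)\sum_{\alpha\in\mathcal A_i}\beta_\alpha^2$. ∎

## 5. A Convex Charge Functional

### 5.1. Construction

Let $\kappa\ge10$, and fix the four lengths

$$d=\kappa^{4/3},\qquad a=\kappa^6,\qquad b=\kappa^{13},\qquad s=\kappa^{58}.$$

They satisfy

$$d^{-4/5}\le\kappa^{-1},\qquad d^3/a=a^4/b^2=\kappa^{-2},\qquad a^3b^3/s=\kappa^{-1}. \tag{5.1}$$

In each tile we minimize the exact many-electron energy, while requiring the smoothed charge density to follow $q$. Let $A_S=\{x:\operatorname{dist}(x,\partial S)\le3b\}$. For a state $\Gamma$, put $f=w_S(m-\rho)$ and $\zeta=f-w_S\sigma_q$, and define

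$$\mathcal J_S(\Gamma,q)=F(\Gamma^{w_S})+D(f)+\Lambda\kappa D_b(\zeta)+\Lambda b^2\int_{A_S}f^2,$$

$$e_S(q)=\inf\Big\{\mathcal J_S(\Gamma,q):\int\zeta=0\Big\}.$$

Here $\Lambda\ge1$ is a sufficiently large constant depending only on $z_{\max}$ and $M$. Our functional is

$$\mathcal E(X,q)=P+\mathbb E\sum_Se_S(q)+\mathcal W(\sigma_q)+\frac{\Lambda b^3}s\sum_jq_j^2. \tag{5.2}$$

**Proposition 5.1 (Convexity and locality).** *The functional (5.2) is strongly convex in $q$. It has the form of Definition 2.2 with $R_c=2s$.*

*Proof.* *Convexity.* The terms $D(w_S\rho)$ cancel in $F(\Gamma^{w_S})+D(f)$, so this sum is affine in $\Gamma$. Thus $\mathcal J_S$ is jointly convex. The constraint is affine, so $e_S$ is convex. It is finite, by (2.3) and the competitor $\Gamma[\rho_q]$. Since $\|\sigma_q\|_2^2\le C\sum q_j^2$, (4.3) shows that the last two terms of (5.2) form a positive definite quadratic form for large $\Lambda$.

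*Continuity.* The functions $v,m,\sigma_q$ depend continuously on $(X,q)$ in $L^2$. For near-minimizers, (2.3) and the Sobolev inequality bound $w_S\rho$ in $L^1\cap L^3$, locally uniformly in $(X,q)$. On such states, $\mathcal J_S$ is equicontinuous in $(X,q)$.

It remains to vary the prescribed mass $\int w_S\rho_q$. A small change in a positive mass is achieved by mixing in a small amount of the vacuum, or of a fixed state of larger mass. By convexity, the increase of $\mathcal J_S$ is small. Mixing also gives upper semicontinuity at mass zero. If the mass tends to zero, then $w_S\rho\to0$ in $L^2$ and $\liminf F(\Gamma^{w_S})\ge0$, which gives lower semicontinuity. Hence $e_S$ is continuous.

*Locality.* Write

$$\mathcal W(\sigma_q)=D(\sigma_q)-(D-D_b)(\sigma_q)-\mathbb E\sum_SD_b(w_S\sigma_q).$$

Both $P$ and $(D-D_b)(\sigma_q)$ consist of one-atom terms and of pair terms of range at most $2b+2$. Split each pair term equally between its two atoms.

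The tile term $e_S(q)-D_b(w_S\sigma_q)$ depends only on the atoms within distance $2$ of $S$, and it vanishes if there are none. Give atom $j$ the fraction

$$\frac{(3-\operatorname{dist}(r_j,S))_+}{\max\{1,\sum_k(3-\operatorname{dist}(r_k,S))_+\}}$$

of this term. Since $\mathbb E\sum_S$ is a Haar integral over the placements of one tile, the resulting site energy is invariant and continuous. It involves only atoms within $\sqrt3s+6<2s$ of atom $j$. ∎

### 5.2. Comparison with the exact energy

We now bound the minimum of (5.2) from both sides. The upper bound comes from cutting one nearly optimal state.

**Proposition 5.2 (From a state to charges).** $E_\varepsilon(X,Q)\le\bar E(X,Q)+CN_Q/\kappa$.

*Proof.* Take $\Gamma$ and $\rho$ from Lemma 4.3 and $q$ from Lemma 4.4, and write $\sigma=\sigma_q$. Then $m-\rho=\sigma+\sum_\alpha\zeta_\alpha$. By (2.3)–(2.5), the quantities $T$, $|I|$, $\int v\rho$, $D(m-\rho)$ and $Y_1(\rho)$ are at most $CN_Q$.

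*Step 1: a competitor in each tile.* Let $\zeta_S$ be the sum of the $\zeta_\alpha$ over all $\alpha\in S$ of depth greater than $10b$. It has integral zero and is supported at depth at least $7b$.

The density $\tilde\rho_S=\rho_q-\zeta_S$ is the sum of $\xi_\alpha^2\rho$ over these indices and of $\rho_\alpha'$ over the others. Hence $0\le\tilde\rho_S\le\rho+\rho_q$, and $\tilde\rho_S=\rho$ at depth greater than $13b$.

Take $t=20b$ in the definition of $\theta_S$. Let $\omega$ be a $1$-Lipschitz cutoff that equals $1$ within $21b$ of $\partial S$ and $0$ beyond $22b$. Form $\Gamma_S$ by gluing $\Gamma$ with weight $\theta_S$ to $\Gamma[\omega^2\tilde\rho_S]$ with weight $1-\theta_S$. The density of $\Gamma_S^{w_S}$ is $w_S\tilde\rho_S$. Thus $\Gamma_S$ is admissible in $e_S(q)$, with $\zeta=\zeta_S$ and $f=f_S:=w_S\sigma+\zeta_S$.

*Step 2: the term $F$.* Let $U$ be the sum of the kinetic energy density of $\Gamma$ and

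$$\rho+v\rho+\rho^{5/3}+|\nabla\sqrt\rho|^2+\sum_j(1+q_j^2)1_{B(r_j,1)}.$$

This function does not depend on the tiling, and $\int U\le Ca^3N_Q$.

Apply Lemma 4.1. By (2.2), the quasi-free part contributes at most $C$ times the integral of $U$ within $22b$ of $\partial S$. The same integrals bound the change in $T-\int v\rho$ caused by the weights $\theta_S$. By (4.1) and (4.2),

$$\mathbb E\sum_SF(\Gamma_S^{w_S})\le F(\Gamma)+Ca^3bs^{-1}N_Q. \tag{5.3}$$

*Step 3: short-range Coulomb terms.* Put $G=m+\rho+\rho_q$. By (2.5), $Y_b(G)\le Ca^3b^2N_Q$. The difference

$$\sum_Sf_S(x)f_S(y)-(m-\rho)(x)(m-\rho)(y)$$

is at most $2G(x)G(y)$ in absolute value. It vanishes if $|x-y|<2b$ and $x$ has depth greater than $15b$ in its tile. Therefore (4.1) gives

$$\mathbb E\sum_S(D-D_b)(f_S)\le(D-D_b)(m-\rho)+Ca^3b^3s^{-1}N_Q. \tag{5.4}$$

On $A_S$ we have $f_S=w_S\sigma$. So the last terms of the $\mathcal J_S$ contribute at most $Ca^3b^3s^{-1}N_Q$ on average. The last term of (5.2) obeys the same bound.

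*Step 4: long-range Coulomb terms.* By (4.7) and (5.1), both $\sum_SD_b(\zeta_S)$ and $D_b(\sum_\alpha\zeta_\alpha)$ are at most $CN_Q/\kappa^2$. Cauchy–Schwarz then gives

$$D_b(\sigma)\le D_b(m-\rho)+CN_Q/\kappa,$$

$$\sum_S\big(D_b(f_S)+\Lambda\kappa D_b(\zeta_S)\big)\le(1+\kappa^{-1})\sum_SD_b(w_S\sigma)+CN_Q/\kappa.$$

By the first bound and (4.3), $\mathbb E\sum_SD_b(w_S\sigma)\le CN_Q$. Hence

$$\mathbb E\sum_S\big(D_b(f_S)+\Lambda\kappa D_b(\zeta_S)\big)+\mathcal W(\sigma)\le D_b(m-\rho)+CN_Q/\kappa. \tag{5.5}$$

Adding (5.3)–(5.5) and using (5.1), we obtain $\mathcal E(X,q)\le\langle H\rangle_\Gamma+CN_Q/\kappa$. Lemma 4.3 completes the proof. ∎

For the opposite bound, the tile states are chosen independently of one another. The two penalties in $\mathcal J_S$ control the errors that arise when they are joined.

**Proposition 5.3 (From charges to a state).** *We have $\bar E(X,Q)\le E_\varepsilon(X,Q)+CN_Q/\kappa$. Moreover, if $q$ is the feasible minimizer of (5.2), there is a state $\Gamma_*$ of bounded support with $\langle\mathcal N\rangle\le Z-Q$ and*

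$$\langle H\rangle_{\Gamma_*}\le\bar E+\frac{CN_Q}\kappa,\qquad D_b(m-\rho_*-\sigma_q)\le\frac{CN_Q}\kappa,\qquad\operatorname{Var}_{\Gamma_*}\mathcal N\le Cs^3N_Q. \tag{5.6}$$

*Proof.* Write $\sigma=\sigma_q$. For a given tiling, choose admissible states $\Gamma_S$ with $\sum_S\mathcal J_S(\Gamma_S,q)\le\sum_Se_S(q)+N_Q/\kappa$, using the vacuum in tiles far from the nuclei. Let $\rho_S,f_S,\zeta_S$ be the associated functions.

*Step 1: a priori bounds.* Put $G=\sum_Se_S(q)+C_1N_Q$ with $C_1$ large. Since $\int\rho_q\le Z-Q\le2Z$, (2.3) gives

$$N_Q+\sum_S\Big(|I(\Gamma_S^{w_S})|+D(f_S)+\kappa D_b(\zeta_S)+D_b(w_S\sigma)\Big)\le CG. \tag{5.7}$$

By Proposition 5.2 and (2.4), $\mathcal E(X,q)\le P+CN_Q$. The last two terms of (5.2) have a nonnegative sum, so $\mathbb EG\le CN_Q$. Since $G\ge0$, also $\mathcal W(\sigma)\le CN_Q$. With (5.7), this gives $D_b(\sigma)\le CN_Q$.

*Step 2: gluing.* Glue the $\Gamma_S$ with the weights $w_S$. The result $\Gamma_*$ has charge density $\sum_Sf_S=\sigma+\sum_S\zeta_S$. Its mean electron number is therefore $Z-\sum q_j\le Z-Q$, and

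$$\langle H\rangle_{\Gamma_*}\le P+\sum_S\big(F(\Gamma_S^{w_S})+D(f_S)\big)+\sum_{S\ne S'}D(f_S,f_{S'}). \tag{5.8}$$

*Step 3: the interaction between tiles.* The part of the last sum that comes from $D-D_b$ involves only the restriction of each $f_S$ to $A_S$. By Young's inequality and bounded overlap, it is at most $Cb^2\sum_S\int_{A_S}f_S^2$.

Each $\eta_b*\zeta_S$ has integral zero and is supported in a ball $B_S$ of radius $3s$. Subtract from a test function $\psi$ its mean over $2B_S$, and cut it off outside $B_S$. The Poincaré inequality and (2.5) give

$$\Big|\int(\eta_b*\zeta_S)\,\psi\Big|\le CD_b(\zeta_S)^{1/2}\|\nabla\psi\|_{L^2(2B_S)}.$$

The balls $2B_S$ have bounded overlap, so

$$D_b\Big(\sum_S\zeta_S\Big)\le C\sum_SD_b(\zeta_S). \tag{5.9}$$

The remaining part of the interaction is $D_b(\sum f_S)-\sum D_b(f_S)$. By Cauchy–Schwarz and (5.9), it is at most

$$(1+\kappa^{-1})D_b(\sigma)-(1-\kappa^{-1})\sum_SD_b(w_S\sigma)+C\kappa\sum_SD_b(\zeta_S).$$

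The constants in this step do not depend on $\Lambda$. For large $\Lambda$, the penalties in $\mathcal J_S$ absorb the terms that carry them. Thus (5.8) gives

$$\bar E\le\langle H\rangle_{\Gamma_*}\le V:=P+\sum_Se_S(q)+D_b(\sigma)-\sum_SD_b(w_S\sigma)+CG/\kappa .$$

Since $\mathbb EV\le\mathcal E(X,q)+CN_Q/\kappa$, the first claim follows.

*Step 4: choice of the tiling.* By Proposition 5.2 and Markov's inequality, some tiling has both $V-\bar E\le CN_Q/\kappa$ and $G\le CN_Q$. With (5.7) and (5.9), this gives the first two bounds in (5.6).

The support of $w_S$ has diameter at most $2s$. By Lemma 4.1,

$$\operatorname{Var}\mathcal N\le CN+Cs\sum_S\big(I(\Gamma_S^{w_S})+D(w_S\rho_S)\big).$$

Now use (5.7), $D(w_S\rho_S)\le2D(f_S)+2D(w_Sm)$ and $\sum_SD(w_Sm)\le Cs^2N$. ∎

## 6. Universal Approximation Theorem

Propositions 5.2 and 5.3 control the ensemble energy. It remains to pass to a fixed electron number and to identify the charges.

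**Theorem 6.1 (Universality of convex charge equilibration).** *For every $\delta\in(0,1)$ there are a site energy $\varepsilon$ with cutoff $R_c\le C\delta^{-58}$ and a radial probability density $\bar\eta$ supported in $B(0,R_c)$ such that the following hold for every configuration $X$ and every integer $Q$ with $|Q|\le3Z/4$.*

*(a) The functional $\mathcal E(X,\cdot)$ is strongly convex, and $|E_\varepsilon(X,Q)-\bar E(X,Q)|\le\delta N_Q$.*

*(b) If $N\ge R_c^{10}$, then also $|E_\varepsilon(X,Q)-E(X,Q)|\le\delta N_Q$.*

*(c) For the minimizing charges $q$ and every state $\Gamma$ with $\langle\mathcal N\rangle\le Z-Q$,*

$$D\big(\bar\eta*(m-\rho_\Gamma-\sigma_q)\big)\le\delta N_Q+C\big(\langle H\rangle_\Gamma-\bar E(X,Q)\big).$$

The left side of (c) is, up to a constant factor, the squared $L^2$ distance between the smoothed electric fields of the state and of the model.

*Proof.* We prove the bounds with $C/\kappa$ in place of $\delta$ and then take $\kappa=C/\delta$. Part (a) follows from Propositions 5.1–5.3.

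*Part (b).* Let $n>n_0:=Z-Q\ge N/4$. Take an almost optimal $n$-electron wave function and trace out one electron. This multiplies the one-body terms by $1-1/n$ and the electron repulsion by $1-2/n$. Up to an arbitrarily small error,

$$E_{n-1}-E_n\le\frac1n\Big(-T+\int v\rho-2I+2D(m-\rho,\rho)\Big).$$

By (2.3), the first three terms in the bracket sum to at most $Cn$. For the last one,

$$D(m-\rho,\rho)\le D(m-\rho,m)\le D(m-\rho)^{1/2}D(m)^{1/2}\le C(N_Q+n)^{1/2}N^{5/6},$$

where we used $E_n\le E_{n_0}$, (2.4) and the density bound. Thus $E_{n-1}-E_n\le CN_Q^{1/2}N^{-1/6}$. Together with monotonicity, this gives

$$E_{n_0}\le E_n+CN_Q^{1/2}N^{-1/6}(n-n_0)_+\qquad\text{for all }n\ge0.$$

Average over the electron number in $\Gamma_*$. Its mean is at most $n_0$, so $\langle(\mathcal N-n_0)_+\rangle\le(\operatorname{Var}\mathcal N)^{1/2}$. By (5.6),

$$0\le E(X,Q)-\bar E(X,Q)\le C\big(\kappa^{-1}+s^{3/2}N^{-1/6}\big)N_Q. \tag{6.1}$$

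For $N\ge(2s)^{10}$, the right side is at most $CN_Q/\kappa$.

*Part (c).* By approximation we may assume that $\Gamma$ has bounded support. Put $\epsilon=N_Q/\kappa+\langle H\rangle_\Gamma-\bar E$ and $\Gamma'=\frac12(\Gamma+\Gamma_*)$. Then $\langle H\rangle_{\Gamma'}\le\bar E+C\epsilon$.

Glue copies of $\Gamma'$ with the weights $w_S$. This preserves the density, so the energy of the result is at least $\bar E$. By the IMS formula and (4.1), the kinetic energy increases on average by at most $CN/s$. Hence (4.2) with $t=0$ gives

$$\bar E\le\langle H\rangle_{\Gamma'}-\mathcal V(\Gamma')+C\epsilon,\qquad\text{so}\qquad\mathcal V(\Gamma')\le C\epsilon.$$

Let $f=\rho_\Gamma-\rho_*$ and $\bar\eta=\eta_s*\eta_b$. Jensen's inequality on the two components of $\Gamma'$ and the lower bound on $\hat W$ give

$$\mathcal V(\Gamma')\ge\frac18\iint W(x-y)f(x)f(y)\ge cD(\bar\eta*f).$$

Combine this with the second bound in (5.6). ∎

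The site energy can be represented by message passing. The theorem of Ming and Wang [15] concerns their $L$-layer hypergraph neural network (HGNN) with per-layer cutoff $r_c$. Let $K$ be a compact set of $L$-hop environments that are generic, satisfy their overlap and connectivity conditions, and contain the full $R_c$-environment. For any finite set of atom types, the HGNN then approximates every continuous invariant site energy of range $R_c$ uniformly on $K$.

**Corollary 6.2 (Message passing with self-consistent charges).** *Let $\delta$ and $R_c$ be as in Theorem 6.1, let $K$ be as above, and fix $N_1$. There are a finite grid of charge values and an $L$-layer HGNN with node labels $(z_j,q_j)$ that have the following property. If $N\le N_1$ and all $L$-hop environments of $X$ lie in $K$, then*

$$\Big|\min_q\big(E_{\rm HGNN}(X,q)+D(\sigma_q)\big)-\bar E(X,Q)\Big|\le2\delta N_Q,$$

*where $q$ ranges over the feasible charges on the grid. If $N\ge R_c^{10}$, the same holds with $E$ in place of $\bar E$.*

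*Proof.* For $N\le N_1$, feasible charges lie in a fixed bounded interval. Round them upward to a fine grid that contains the integers. This preserves feasibility and, by uniform continuity, changes $\mathcal E$ by at most $\delta N/2$.

Treat the pairs $(z,q)$ with $q\le z$ as atom types. Refining the types preserves genericity, so the labeled copies of $K$ form a compact set to which the theorem of [15] applies. Approximate $\varepsilon$ on this set to within $\delta/2$. ∎

The configurations in this corollary may have many components with no messages between them. The weights depend on $N_1$, but the range that the layers must cover does not.

## 7. Discussion and perspective

The results separate two tasks. Message passing represents the dependence of the energy on a bounded neighborhood. One convex minimization over atomic charges accounts for everything at longer range, to any prescribed accuracy per atom. Strong convexity makes the self-consistent solution unique, and part (c) of Theorem 6.1 gives it a physical meaning on large scales. The individual charges need not agree with any population analysis.

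Theorem 3.2 shows where the nonlinearity must enter. A flexible readout applied after a quadratic equilibration is not enough, whereas a flexible function inside the minimization is. Our site energy depends on the charges of neighboring atoms. Whether a convex function of the central charge alone suffices is an open question.

Estimate (6.1) is also a statement about the Schrödinger equation itself. For neutral systems of bounded density, the ground-state energy lies within $o(N)$ of its convex envelope in the electron number, uniformly in the positions of the nuclei. A convex model cannot remove the size restriction in part (b) unless the exact energy is itself convex in the charge.

Several limitations remain. The exponent $58$ comes from crude boundary estimates and should not guide the choice of a practical cutoff. An error per atom does not control individual forces or the energy of a single defect. The error floor is unconditional for charged systems, but for neutral systems it rests on the empirical input of Remark 3.3. Finally, we have not bounded the network size or the amount of data needed to learn $\varepsilon$.
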